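\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\H{\mathbb{H}}
\def\V{\mathbb{V}}
\def\L{\mathbb{L}}
\def\M{\mathbb{M}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\O{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\cT{\mathcal{T}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\cA{\mathcal{A}}
\def\sL{\mathscr{L}}
\def\sX{\mathscr{X}}
\def\sW{\mathscr{W}}
\def\sU{\mathscr{U}}
\def\A{\mathrm{A}}
\def\Q{\mathrm{Q}}
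\def\W{\mathrm{W}}
\def\C{\mathrm{C}}
\def\D{\mathrm{D}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\d{\,\mathrm{d}}
\def\wi{\widetilde}
\def\one{\mathbf{1}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\w{\boldsymbol{w}}
\def\f{\boldsymbol{f}}
\def\g{\boldsymbol{g}}
\def\h{\boldsymbol{h}}
\def\e{\boldsymbol{e}}
\def\n{\boldsymbol{n}}
\def\m{\boldsymbol{m}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bb{\boldsymbol{b}}
\def\btau{\boldsymbol{\tau}}
\def\bphi{\boldsymbol{\phi}}
\def\bpsi{\boldsymbol{\psi}}
\def\bxi{\boldsymbol{\xi}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\step}[2]{\vskip 2mm\noindent\textbf{Step #1.} \emph{#2.}}

\begin{document}

\title[Irreducibility for CBFeD equations with one localized force]{Approximate controllability and irreducibility for convective Brinkman-Forchheimer extended Darcy equations with one suitably chosen localized force}
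\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convective Brinkman-Forchheimer equations, approximate controllability, localized control, degenerate noise, irreducibility}
\subjclass[2020]{Primary 93B05, 60H15; Secondary 35Q35, 76S05}

\begin{abstract}
We study the convective Brinkman-Forchheimer extended Darcy (CBFeD) system
\[
\frac{\partial\y}{\partial t}-\mu\Delta\y+(\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y+\gamma|\y|^{q-1}\y+\nabla p=\f+u(t)\bphi(x),\quad \nabla\cdot\y=0,
\]
on a torus, or in a smooth bounded domain with the no-slip condition, in dimension $d\in\{2,3\}$. Here $\mu,\alpha,\beta>0$, $\gamma\in\R$, $r\geq3$, $1\leq q<r$, and $4\beta\mu>1$ if $d=r=3$. In any nonempty open subset of the domain we construct a smooth, compactly supported, divergence-free field $\bphi$ for which the system is approximately controllable in the energy space, in any time, by the single real-valued control $u$. For the system driven by additive Gaussian noise with trace class covariance, we deduce irreducibility whenever $\bphi$ is orthogonal to the kernel of the covariance, with a lower bound on the transition probabilities that is independent of the initial state. In particular, one Brownian motion acting through $\bphi$ suffices. Gautam and Mohan proved irreducibility on the torus for a non-degenerate, $\H^1$-valued noise.
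\end{abstract}

\maketitle

\section{Introduction}
A fluid seeping slowly through a porous medium meets a drag proportional to its velocity; this is Darcy's law. At higher speeds the drag grows faster, and following Forchheimer one adds powers of the velocity to it. Keeping also viscosity and inertia leads to the convective Brinkman-Forchheimer extended Darcy (CBFeD) equations \cite{MTT}. A strong drag makes these equations well posed in three dimensions. It also absorbs what is injected into the fluid, so one might expect it to confine the effect of a force acting in a small region. We show that, together with the pressure, it can spread the effect of one such force over the whole phase space.

\subsection{The model}
Let $d\in\{2,3\}$, and let $\O$ be either the torus $\mathbb{T}^d=(\R/L\mathbb{Z})^d$ or a bounded connected open subset of $\R^d$ with $\C^\infty$ boundary. The velocity $\y$ and the pressure $p$ satisfy
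\begin{equation}\label{model}
\left\{
\begin{aligned}
\frac{\partial\y}{\partial t}-\mu\Delta\y+(\y\cdot\nabla)\y+\alpha\y+\beta|\y|^{r-1}\y+\gamma|\y|^{q-1}\y+\nabla p&=\g&&\text{in }\O\times(0,\infty),\\
\nabla\cdot\y&=0&&\text{in }\O\times(0,\infty),\\
\y&=\mathbf{0}&&\text{on }\partial\O\times(0,\infty),
\end{aligned}
\right.
\end{equation}
and $\y(0)=\y_0$. The boundary condition is void on the torus. The numbers $\mu,\alpha,\beta$ are the Brinkman, Darcy and Forchheimer coefficients. Throughout the paper we assume that
\begin{equation}\label{hyp}
\mu,\alpha,\beta>0,\quad\gamma\in\R,\quad r\geq3,\quad1\leq q<r,\quad\text{and}\quad4\beta\mu>1\ \text{ if }\ d=r=3.
\end{equation}
The exponents need not be integers.

\subsection{Literature review}
\subsubsection{The deterministic problem}
For the solvability of \eqref{model} and of related systems we refer to \cite{AO,KZ,MTT}. The threshold $4\beta\mu=1$ for the critical exponent $r=3$ appears in the regularity theory of Hajduk and Robinson \cite{HR}.

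\subsubsection{The stochastic problem}
Strong solutions with Gaussian noise were constructed by monotonicity methods in \cite{Mo1}. The long-time behaviour under a degenerate but essentially elliptic noise, which acts on sufficiently many low modes, is studied in \cite{Mo2}. For the tamed Navier-Stokes equations, see \cite{RZ}.

\subsubsection{The control problem}
Gautam and Mohan \cite{GM} proved approximate controllability of \eqref{model} on the torus by controls ranging over a dense subspace of the energy space. They left open the case of a control acting in a subdomain \cite[Subsection 1.3]{GM}. For such controls and $r=3$, local exact controllability to trajectories is obtained in \cite{KM}.

Much more is known for the Navier-Stokes equations (NSE). Control by finitely many Fourier modes is due to Agrachev and Sarychev \cite{AS} and Shirikyan \cite{Sh}. Buffe, Duca and Parada \cite{BDP2} recently obtained approximate controllability on the torus with $8$ fixed profiles for $d=2$, and $24$ for $d=3$, supported in any open set. Huang, Liu and Zhuo \cite{HLZ} proved global controllability with no-slip walls by a force in an interior ball. The scalar controls of \cite{HLZ,HLZZ} have a fixed direction but are functions of both $t$ and $x$. All these results exploit the convective term at large amplitude, and in \eqref{model} the drag has higher degree than that term.

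The use of a leading nonlinearity of odd degree to generate new control directions goes back to Jurdjevic and Kupka \cite{JK}. It was developed for scalar parabolic equations in \cite{GHM,Ne}, and combined with the Stone-Weierstrass theorem in \cite{BDP1}. For a scalar equation it cannot enlarge the support of the control. In fact, the heat equation with cubic absorption is not approximately controllable from a small subdomain; see the discussion in \cite[Subsection 1.5]{BDP2}.

\subsubsection{Irreducibility}
Deducing irreducibility from approximate controllability is a classical strategy; see \cite{Fl} for the NSE, \cite{BD} for a monotone equation and \cite{GHM} for degenerate noise. The related problem of mixing for the NSE with localized noise is treated in \cite{LXZ}. The closest result to ours is \cite[Theorem 5.1]{GM}. It gives irreducibility of the stochastic CBFeD equations in the energy space when $\O=\mathbb{T}^d$, $r\geq3$ ($2\beta\mu>1$ if $d=r=3$), the covariance $\Q$ is injective, and the noise takes values in $\H^1$.

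\subsection{Difficulties, novelties and approaches}
Assume \eqref{hyp}, and let $\omega\subset\O$ be nonempty and open. We construct a divergence-free field $\bphi\in\C_c^\infty(\omega;\R^d)$, depending only on $\O$, $\omega$ and $r$, with the following properties.
\begin{enumerate}
\item[(a)] The system \eqref{model} with $\g=\f+u(t)\bphi$ is approximately controllable in the energy space $\H$ in every time $T>0$ (Theorem \ref{control}).
\item[(b)] If $\Q$ has finite trace and $\bphi\perp\ker\Q$, then the solution $\X(\cdot,\x)$ of the stochastic system satisfies
\[
\inf_{\x\in\H}\P\{\X(T,\x)\in\sU\}>0
\]
for every $T>0$ and every nonempty open set $\sU\subset\H$ (Theorem \ref{main}).
\end{enumerate}
Statement (a) answers the question on interior controls raised in \cite{GM}. Statement (b) contains \cite[Theorem 5.1]{GM}. It lowers the rank of the noise from infinity to one, which is the minimum, and lets the noise act in an arbitrarily small ball. It also removes the regularity assumption on the noise, allows no-slip walls, and is uniform in the initial state. We know of no earlier result on global approximate controllability or irreducibility for \eqref{model} with a localized or finite-dimensional force.

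Let $\cP$ be the Helmholtz projection and $\cC(\y)=\cP(|\y|^{r-1}\y)$. We first show that a rapidly oscillating force in a direction $\bxi$ imitates a force in the direction $\cC(\bxi)$. This is a version of the extension principle of \cite{AS,Sh,GHM,Ne}. We prove it without requiring any derivative of $\bxi$ or the no-slip condition for $\bxi$.

The main task is then to show that the single field $\bphi$ generates all of $\H$ under $\cC$. The nonlocal operator $\cP$ makes this possible, as it does for the NSE in \cite{BDP2,HLZ}, but it prevents us from computing the iterates. We use instead that the generated space is invariant under the self-adjoint operators $\cC'(\bu)$, for bounded fields $\bu$ in that space, and hence under their spectral projections and resolvents. The argument has three stages.

First, $\bphi$ is the sum of a vortex ring and a weaker field with disjoint support. The ring has constant speed on a shell. This produces an eigenvalue of $\cC'(\bphi)$, which allows us to extract all the vortices inside the shell.

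Second, highly oscillating vortices interact with the pressure gradient created by the weaker field. At high frequency $\cP$ acts pointwise, as in the theory of H-measures \cite{Ta}. We obtain an algebra of functions to which, as in \cite{BDP1}, the Weierstrass theorem applies. This yields all forces supported in some small open set.

Third, Runge approximation, proved by the duality argument of Lax \cite{La}, gives fields that are very large in a ball and very small outside it, like the localized potentials of \cite{Ge}. The linearized drag along these fields acts as an obstacle, and this lets us enlarge the open set until it is all of $\O$.

\subsection{Organization of the paper}
Section \ref{sec2} contains the functional setting and the deterministic estimates. In Section \ref{sec3} we construct $\bphi$ and prove approximate controllability. Section \ref{sec4} treats the stochastic equation. Irreducibility and accessibility are proved in Section \ref{sec5}.

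\section{Functional Settings and Preliminaries}\label{sec2}

\subsection{Function spaces}
Let $\mathcal{V}$ be the space of smooth divergence-free fields with compact support in $\O$. No condition on the mean is imposed on the torus. Its closures in $\L^2(\O)$, $\H^1(\O)$ and $\L^p(\O)$ are denoted by $\H$, $\V$ and $\wi\L^p$, and $\V$ carries the full $\H^1$-norm. Every compactly supported, divergence-free field in $\L^2(\O)$ belongs to $\H$. We write $(\cdot,\cdot)$ for the $\L^2$ product and $\langle\cdot,\cdot\rangle$ for duality. For a subspace $\M\subset\H$ we set
\[
\M_*:=\M\cap\bigcap_{p<\infty}\L^p(\O).
\]
Given $T>0$, put
\[
\sL:=\mathrm{L}^{r+1}(0,T;\wi\L^{r+1}),\qquad\sX:=\mathrm{L}^2(0,T;\V)\cap\sL,\qquad\sW:=\{\w\in\sX:\w'\in\sX'\},
\]
where $\sX'=\mathrm{L}^2(0,T;\V')+\mathrm{L}^{\frac{r+1}{r}}(0,T;\wi\L^{\frac{r+1}{r}})$. The space $\mathrm{L}^2(0,T;\H)$ is dense in $\sX'$. The space $\sW$ embeds continuously in $\C([0,T];\H)$ and compactly in $\mathrm{L}^2(0,T;\H)$, and $\frac{\mathrm{d}}{\mathrm{d}t}\|\w\|_\H^2=2\langle\w',\w\rangle$ for $\w\in\sW$ (see \cite{Li}).

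\subsection{Linear operator}
The orthogonal projection $\cP:\L^2(\O)\to\H$ has kernel $\{\nabla p:p\in\mathrm{H}^1(\O)\}$. It is also a bounded projection of $\L^p(\O)$ onto $\wi\L^p$ for $1<p<\infty$ \cite{FM}. If $\g\in\C_c^1(\O;\R^d)$, then $\cP\g$ is bounded, by elliptic regularity. In an open set where $\g$ vanishes, $\cP\g$ is a divergence-free gradient, so its components are harmonic there.

Let $\A=-\cP\Delta$ be the Stokes operator, which is nonnegative and self-adjoint in $\H$. We use its maximal regularity \cite{GS}: for $1<p<\infty$, the solution of $\mathbf{Z}'+\mu\A\mathbf{Z}=\g$, $\mathbf{Z}(0)=\mathbf{0}$, satisfies
\begin{equation}\label{maxreg}
\|\mathbf{Z}'\|_{\mathrm{L}^p(0,T;\wi\L^p)}\leq C\|\g\|_{\mathrm{L}^p(0,T;\wi\L^p)}.
\end{equation}
On the torus this is the usual estimate for the heat equation.

\subsection{Bilinear operator}
For $\y,\z\in\wi\L^4$ and $\w\in\V$, let $b(\y,\w,\z)=\int_\O(\y\cdot\nabla)\w\cdot\z\d x$. Define $\cB(\y)\in\V'$ by $\langle\cB(\y),\w\rangle=-b(\y,\w,\y)$. Since $b(\y,\w,\w)=0$,
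\begin{equation}\label{conv}
\langle\cB(\y+\w)-\cB(\y),\w\rangle=-b(\w,\w,\y)=-b(\w,\w,\y+\w/2).
\end{equation}

\subsection{Nonlinear operator}
For $\y\in\R^d$, let
\[
N(\y)=|\y|^{r-1}\y,\qquad F(\y)=\alpha\y+\beta N(\y)+\gamma|\y|^{q-1}\y,
\]
and for vector fields put $\cC(\y)=\cP N(\y)$ and $\cG(\y)=\cB(\y)+\cP F(\y)$. Since $r+1\geq4$, the map $\cG:\sL\to\sX'$ is continuous and bounded on bounded sets. Moreover, if $\y_j$ and $\z_j$ are bounded in $\sL$, then
\begin{equation}\label{weak}
\y_j-\z_j\to\mathbf{0}\ \text{ in }\mathrm{L}^2(0,T;\H)\quad\Longrightarrow\quad\cG(\y_j)-\cG(\z_j)\rightharpoonup\mathbf{0}\ \text{ in }\sX'.
\end{equation}
Indeed, $\y_j-\z_j\to\mathbf{0}$ in $\mathrm{L}^r(\O\times(0,T))$ by interpolation. Hence $F(\y_j)-F(\z_j)$ and $\y_j\otimes\y_j-\z_j\otimes\z_j$ tend to zero in $\mathrm{L}^1$, and they are bounded in $\mathrm{L}^{\frac{r+1}{r}}$ and $\mathrm{L}^2$ respectively.

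The map $N$ is of class $\C^2$. Its first two derivatives vanish at the origin, and for $\bu\neq\mathbf{0}$,
\begin{equation}\label{DN}
\begin{aligned}
\D N(\bu)\bv&=|\bu|^{r-1}\bv+(r-1)|\bu|^{r-3}(\bu\cdot\bv)\bu,\\
\D^2N(\bu)[\bv,\w]&=(r-1)|\bu|^{r-3}\Big\{(\bu\cdot\w)\bv+(\bu\cdot\bv)\w+(\bv\cdot\w)\bu\\
&\hspace{4cm}+(r-3)|\bu|^{-2}(\bu\cdot\bv)(\bu\cdot\w)\bu\Big\}.
\end{aligned}
\end{equation}

We set $\iota=1$ if $d=2$, $r=3$ and $4\beta\mu\leq1$, and $\iota=0$ in all the other cases of \eqref{hyp}. The next two propositions are standard in substance. We include proofs to cover the whole range \eqref{hyp}.

\begin{proposition}\label{monotone}
There are $c_0,\kappa>0$ such that, for $\y\in\wi\L^{r+1}$ and $\w\in\V\cap\wi\L^{r+1}$,
\begin{equation}\label{mono}
\langle\mu\A\w+\cG(\y+\w)-\cG(\y),\w\rangle\geq c_0\big(\|\w\|_\V^2+\|\w\|_{\wi\L^{r+1}}^{r+1}\big)-\kappa\big(1+\iota\|\y\|_{\wi\L^4}^4\big)\|\w\|_\H^2.
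\end{equation}
\end{proposition}

\begin{proof}
Let $\Lambda=\frac12(|\y+\w|^{r-1}+|\y|^{r-1})$. By convexity, $\Lambda\geq\max\{|\y+\w/2|,|\w|/2\}^{r-1}$. We have
\[
(N(\y+\w)-N(\y))\cdot\w=\Lambda|\w|^2+\tfrac12(|\y+\w|^{r-1}-|\y|^{r-1})(|\y+\w|^2-|\y|^2)\geq\Lambda|\w|^2.
\]
The term of degree $q$ contributes at most $q|\gamma|(|\y+\w|^{q-1}+|\y|^{q-1})|\w|^2$ in absolute value. As $q<r$, for each $\beta'\in(0,\beta)$ there is $C$ such that
\begin{equation}\label{point}
(F(\y+\w)-F(\y))\cdot\w\geq\beta'\Lambda|\w|^2-C|\w|^2.
\end{equation}
For $\mu'\in(0,\mu)$, the absolute value of \eqref{conv} is at most
\[
\mu'\|\nabla\w\|_{\L^2}^2+\frac1{4\mu'}\int_\O\Lambda^{\frac2{r-1}}|\w|^2\d x.
\]
If $r>3$, we use $\Lambda^{2/(r-1)}/(4\mu')\leq\beta'\Lambda/2+C$. If $r=3$ and $4\beta\mu>1$, we choose $\beta',\mu'$ with $4\beta'\mu'>1$. If $\iota=1$, Ladyzhenskaya's inequality gives instead
\[
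|b(\w,\w,\y)|\leq C\|\w\|_\H^{1/2}\|\w\|_\V^{3/2}\|\y\|_{\wi\L^4}\leq\tfrac\mu2\|\w\|_\V^2+C\|\y\|_{\wi\L^4}^4\|\w\|_\H^2.
\]
In each case \eqref{mono} follows.
\end{proof}

Suppose that $\w\in\sW$, $\y\in\sL$ and $\w'+\mu\A\w+\cG(\y+\w)-\cG(\y)=\mathbf{R}$. Then \eqref{mono} and the inequalities of Young and Gronwall give
\begin{equation}\label{stab}
\sup_{[0,T]}\|\w\|_\H^2+\int_0^T\big(\|\w\|_\V^2+\|\w\|_{\wi\L^{r+1}}^{r+1}\big)\d t\leq C\Big(\|\w(0)\|_\H^2+\|\mathbf{R}\|_{\sX'}^2+\|\mathbf{R}\|_{\sX'}^{\frac{r+1}r}\Big),
\end{equation}
where $C$ depends on $\y$ only through an upper bound for $\|\y\|_\sL$.

\begin{proposition}\label{wellposed}
For $(\y_0,\g,\z)\in\H\times\sX'\times\sL$, the problem
\begin{equation}\label{shift}
\bv'+\mu\A\bv+\cG(\bv+\z)=\g,\qquad\bv(0)=\y_0,
\end{equation}
has a unique solution $\bv\in\sW$. The map $(\y_0,\g,\z)\mapsto\bv$ is continuous into $\C([0,T];\H)$, and it sends bounded sets to bounded subsets of $\sW$.
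\end{proposition}

\begin{proof}
Estimate \eqref{stab} with $\y=\z$ and $\mathbf{R}=\g-\cG(\z)$ bounds $\bv$ in $\sX$, and the equation then bounds $\bv'$. The same estimate holds for Galerkin approximations built on a total sequence in $\V\cap\wi\L^{r+1}$. Their products with each element of this sequence are equicontinuous in time, and $\V$ is compactly embedded in $\H$. Hence a subsequence converges in $\mathrm{L}^2(0,T;\H)$, and by \eqref{weak} its limit is a solution. For uniqueness and continuity, apply \eqref{stab} to the difference $\bv_1-\bv_2$ of two solutions, with $\y=\bv_2+\z_1$ and $\mathbf{R}=\g_1-\g_2+\cG(\bv_2+\z_2)-\cG(\bv_2+\z_1)$.
\end{proof}

By the solution of \eqref{model} we mean the solution of \eqref{shift} with $\z=\mathbf{0}$.

\section{Approximate controllability}\label{sec3}
In this section we study the system
\begin{equation}\label{controlled}
\y'+\mu\A\y+\cG(\y)=\f+u(t)\bphi,\qquad\y(0)=\y_0,
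\end{equation}
in which the control $u$ is real-valued.

\begin{definition}\label{sat}
A closed subspace $\M\subset\H$ is \emph{stable} if $\cC(\bxi)\in\M$ for all $\bxi\in\M_*$. A field $\bphi\in\H_*$ is \emph{saturating} if $\H$ is the only stable subspace containing it.
\end{definition}

These notions depend only on $\O$ and $r$.

\begin{theorem}\label{control}
Assume \eqref{hyp}.
\begin{enumerate}
\item[(i)] For every nonempty open set $\omega\subset\O$, there is a saturating field $\bphi\in\mathcal{V}$ with $\supp\bphi\subset\omega$.
\item[(ii)] Let $\bphi$ be saturating. For all $T,\eps>0$, $\f\in\mathrm{L}^2(0,T;\V')$ and $\y_0,\y_1\in\H$, there is $u\in\C_c^\infty(0,T)$ such that the solution of \eqref{controlled} satisfies $\|\y(T)-\y_1\|_\H<\eps$.
\end{enumerate}
\end{theorem}

The proof rests on five lemmas. The first gives (ii), and the other four give (i).

\subsection{New control directions}
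Fix $T$ and $\y_0$, and let $\cS(\g)$ be the value at time $T$ of the solution with force $\g\in\sX'$.

\begin{lemma}\label{extension}
Let $\g\in\sX'$, $\bxi\in\H_*$ and $\eta\in\C_c^\infty(0,T)$. Then $\cS(\g+\eta\,\cC(\bxi))$ belongs to the closure in $\H$ of $\{\cS(\g+\zeta'\bxi):\zeta\in\C_c^\infty(0,T)\}$.
\end{lemma}

\begin{proof}
Let $\y$ be the solution with force $\g+\eta\,\cC(\bxi)$. Define a continuous function $c$ by $\beta|c|^{r-1}c=-\eta$, and choose $T_0<T$ with $\supp c\subset(0,T_0)$.

\step{1}{Fast oscillations}
Fix $\lambda>1$ and put $\theta=\lambda^{-r}$. Let $\sigma$ be the $1$-periodic function equal to $1-\theta$ on $[0,\theta)$ and to $-\theta$ on $[\theta,1)$. Choose a uniformly bounded sequence $\zeta_j\in\C_c^\infty(0,T_0)$ such that $\zeta_j-\lambda c\,\sigma(j\,\cdot)\to0$ in $\mathrm{L}^2(0,T)$. Since $\sigma$ has mean zero, $\zeta_j\rightharpoonup0$.

Let $\z_j$ solve $\z_j'+\mu\A\z_j=\zeta_j'\bxi$, $\z_j(0)=\mathbf{0}$. It is the time derivative of the Stokes solution with force $\zeta_j\bxi$, so it is bounded in $\sL$ by \eqref{maxreg}. Integration by parts gives
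\[
\z_j(t)=\zeta_j(t)\bxi-m_{j,t}(\A)\bxi,\qquad m_{j,t}(\nu)=\int_0^t\mu\nu e^{-\mu\nu(t-s)}\zeta_j(s)\d s.
\]
Here $|m_{j,t}(\nu)|\leq\sup|\zeta_j|$, and $m_{j,t}(\nu)\to0$ for each $t$ and each $\nu\geq0$. By dominated convergence,
\begin{equation}\label{zj}
\z_j-\lambda c\,\sigma(j\,\cdot)\bxi\to\mathbf{0}\quad\text{in }\mathrm{L}^2(0,T;\H).
\end{equation}

Let $\y_j$ be the solution with force $\g+\zeta_j'\bxi$. Then $\y_j-\z_j$ solves \eqref{shift} with $\z=\z_j$, and is therefore bounded in $\sW$. Along a subsequence it converges to some $\bv_\lambda$, weakly in $\sW$ and strongly in $\mathrm{L}^2(0,T;\H)$. By \eqref{weak} and \eqref{zj}, $\cG(\y_j)$ has the same weak limit as $\cG(\bv_\lambda+\lambda c\,\sigma(j\,\cdot)\bxi)$. Since $\sigma$ takes two values, we obtain $\bv_\lambda(0)=\y_0$ and
\begin{equation}\label{averaged}
\bv_\lambda'+\mu\A\bv_\lambda+\theta\cG(\bv_\lambda+\bxi_+)+(1-\theta)\cG(\bv_\lambda+\bxi_-)=\g,
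\end{equation}
where $\bxi_+=\lambda(1-\theta)c\,\bxi$ and $\bxi_-=-\lambda\theta c\,\bxi$.

\step{2}{Large amplitudes}
The convective part of \eqref{averaged} equals
\[
\cB(\bv_\lambda)+\lambda^2\theta(1-\theta)c^2\cB(\bxi),
\]
and $\lambda^2\theta\leq1$. Since $\lambda^r\theta=1$, we also have
\[
\theta|F(\bv+\bxi_+)|+|F(\bv+\bxi_-)|\leq C(1+|\bv|^r+|\bxi|^r),\qquad\bv\in\R^d,
\]
with $C$ independent of $\lambda$. Test \eqref{averaged} with $\bv_\lambda$, and use \eqref{point} with $\y=\bxi_\pm$ together with the last bound at $\bv=\mathbf{0}$. This shows that $\bv_\lambda$ is bounded in $\sX$ uniformly in $\lambda$. By the equation it is bounded in $\sW$.

Along a sequence $\lambda\to\infty$, let $\bv_\lambda\to\bv$ weakly in $\sW$ and strongly in $\mathrm{L}^2(0,T;\H)$. As $\bxi_-\to\mathbf{0}$ in $\sL$, \eqref{weak} gives $(1-\theta)\cG(\bv_\lambda+\bxi_-)\rightharpoonup\cG(\bv)$. Next, $\bb_\lambda:=\lambda^{-1}(\bv_\lambda+\bxi_+)\to c\,\bxi$ in $\sL$. The terms of $\cG$ other than $\beta\cC$ are homogeneous of degrees $1$, $2$ and $q$, all smaller than $r$. Hence
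\[
\theta\cG(\bv_\lambda+\bxi_+)=\lambda^{-r}\cG(\lambda\bb_\lambda)\to\beta\cC(c\,\bxi)=-\eta\,\cC(\bxi)\quad\text{in }\sX'.
\]
By uniqueness, $\bv=\y$.

\step{3}{The final time}
By \eqref{zj}, $\z_j\to\mathbf{0}$ in $\mathrm{L}^2(T_0,T;\H)$ for each $\lambda$. A diagonal choice therefore gives solutions with forces $\g+\zeta'\bxi$, $\zeta\in\C_c^\infty(0,T_0)$, that converge to $\y$ in $\mathrm{L}^2(T_0,T;\H)$. A subsequence converges in $\H$ at some time $t_0\in(T_0,T)$. On $[t_0,T]$ these solutions and $\y$ have the same force $\g$, so Proposition \ref{wellposed} gives convergence at time $T$.
\end{proof}

\subsection{Construction of the profile}
We write the formulas for $d=3$. For $d=2$, omit third coordinates and everything involving $\btau$, and take $\vartheta_2\in\{0,\pi\}$.

Given $x_0\in\O$, a small $\ell>0$ and an orthonormal basis $(E_i)$ of $\R^d$, introduce coordinates $\hat x$ by $x=x_0+\ell\sum_i\hat x_iE_i$. Let $\varrho$ be the distance from $\hat x$ to the circle $\{\hat x_1^2+\hat x_2^2=16,\ \hat x_3=0\}$ where this distance is less than $4$, and put $\varrho=4$ in the rest of $\O$. In $\{0<\varrho<4\}$ write
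\[
\hat x=\big((4+\varrho\cos\vartheta_2)\cos\vartheta_1,\ (4+\varrho\cos\vartheta_2)\sin\vartheta_1,\ \varrho\sin\vartheta_2\big),
\]
and consider the orthonormal frame whose components in the basis $(E_i)$ are
\begin{gather*}
\e=(-\sin\vartheta_1,\cos\vartheta_1,0),\qquad
\n=(\cos\vartheta_2\cos\vartheta_1,\cos\vartheta_2\sin\vartheta_1,\sin\vartheta_2),\\
\btau=(-\sin\vartheta_2\cos\vartheta_1,-\sin\vartheta_2\sin\vartheta_1,\cos\vartheta_2).
\end{gather*}
Thus $\n=\ell\nabla\varrho$. A square integrable field $G(\varrho)\e$ with $G$ supported in $[0,3]$ belongs to $\H$; we call it a \emph{vortex}. The \emph{core} and the \emph{shell} are the sets
\[
K=\{0<\varrho<1\},\qquad S=\{1\leq\varrho\leq2\}.
\]

\begin{lemma}\label{seed}
Let $\omega\subset\O$ be nonempty and open. One can choose $\bphi_0\in\mathcal{V}$ supported in $\omega$ with $\sup|\bphi_0|<1$, data $x_0,\ell,(E_i)$ with $\overline B(x_0,8\ell)\subset\omega\setminus\supp\bphi_0$, and a nonempty open set $U\subset K$, such that
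\[
\h:=\cC(\bphi_0)\qquad\text{and}\qquad\Theta:=\big(\varrho,\ \e\cdot\h,\ (\btau\cdot\h)^2,\ |\h|^2\big)
\]
have the following properties:
\begin{enumerate}
\item[(a)] if $x\in U$, $x'\in K$ and $\Theta(x)=\Theta(x')$, then $x=x'$;
\item[(b)] $\n\cdot\h$ and $\btau\cdot\h$ have no zero in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\omega$ is a Euclidean ball centred at $0$. Call a $\C^1$ field $\bv$ \emph{oblique} at a point if $\bv$ and $\nabla|\bv|^2$ are neither parallel nor orthogonal there. This condition is open in the $\C^1$ topology.

\step{1}{A field with nonzero total drag}
Take $\chi_1,\chi_2\in\C_c^\infty(\R)$ with $0\leq\chi_1\not\equiv0$ and $\int|\chi_2'|^{r-1}\chi_2'>0$. The latter holds if $\chi_2$ rises steeply and falls slowly. The field
\[
\bphi_*(x)=\chi_1(x_3)\big(\chi_1(\eps x_1)\chi_2'(x_2),\ -\eps\chi_1'(\eps x_1)\chi_2(x_2),\ 0\big)
\]
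is divergence-free. Let $\m=\int_{\R^d}N(\bphi_*)\d x$. As $\eps\to0$, the first component of $\eps\m$ tends to $(\int\chi_1^r)^{d-1}\int|\chi_2'|^{r-1}\chi_2'>0$. Fix $\eps$ so that $\m\neq\mathbf{0}$.

\step{2}{An oblique pressure gradient}
For small $\delta>0$, let $\bphi^\delta=\delta^{-d/r}\bphi_*(\cdot/\delta)$ and $p_\delta=\Phi*\nabla\cdot N(\bphi^\delta)$, where $\Phi$ is the fundamental solution of $\Delta$ in $\R^d$. Since $N(\bphi^\delta)=\delta^{-d}N(\bphi_*)(\cdot/\delta)$, we have $p_\delta\to\m\cdot\nabla\Phi$ in $\C^\infty_{\mathrm{loc}}(\R^d\setminus\{0\})$ as $\delta\to0$. Let $\chi\in\C_c^\infty(\omega)$ equal $1$ on a ball $\omega'$ centred at $0$. For small $\delta$,
\[
\cC(\bphi^\delta)=N(\bphi^\delta)-\nabla(\chi p_\delta)+\nabla\wi p_\delta,\qquad\Delta\wi p_\delta=2\nabla\chi\cdot\nabla p_\delta+p_\delta\Delta\chi,
\]
with periodic or homogeneous Neumann conditions for $\wi p_\delta$. The right-hand side of the last equation converges in $\C^\infty(\overline\O)$, hence so does $\nabla\wi p_\delta$. Thus $\cC(\bphi^\delta)$ converges in $\C^1_{\mathrm{loc}}(\omega'\setminus\{0\})$ to $\h_0+\h_1$, where $\h_1$ is smooth in $\omega'$ and
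\[
\h_0=-\nabla(\m\cdot\nabla\Phi)=c_d|x|^{-d}\big(d\,|x|^{-2}(\m\cdot x)x-\m\big),\qquad c_d\neq0.
\]

The field $\h_0$ has no zero, and $x\cdot\nabla|\h_0|^2=-2d|\h_0|^2\neq0$. At $x=\m$ it is parallel to $x$, hence not orthogonal to $\nabla|\h_0|^2$. At a point $x\perp\m$ it is orthogonal to $x$, hence not parallel to $\nabla|\h_0|^2$. By analyticity on the connected set $\R^d\setminus\{0\}$, it is oblique at some point. As $t^d(\h_0+\h_1)(t\,\cdot)\to\h_0$ in $\C^1$ near that point when $t\downarrow0$, the field $\h_0+\h_1$ is oblique at some $x_0\in\omega'\setminus\{0\}$.

Fix $\delta$ so small that $x_0\notin\supp\bphi^\delta$ and $\cC(\bphi^\delta)$ is oblique at $x_0$. Let $\bphi_0$ be a positive multiple of $\bphi^\delta$ with $\sup|\bphi_0|<1$. Then $\h$ is oblique at $x_0$. We can therefore choose $(E_i)$ so that $\h(x_0)=h_*E_1$ with $h_*>0$, and so that the components $l_i$ of $\nabla|\h|^2(x_0)$ satisfy $l_1\neq0$ and, if $d=3$, $l_3>0$.

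\step{3}{Choice of $\ell$ and $U$}
We work in the variable $\hat x$, on the fixed compact set $Z=\{1/4\leq\varrho\leq3/4\}$. The map
\[
\Theta_\ell=\big(\varrho,\ -h_*^{-1}\e\cdot\h,\ h_*^{-2}(\btau\cdot\h)^2,\ \ell^{-1}(|\h|^2-h_*^2)\big)
\]
has the same fibres as $\Theta$. As $\ell\to0$, it converges in $\C^1(Z)$ to
\[
\Theta_0=\big(\varrho,\ \sin\vartheta_1,\ \sin^2\vartheta_2\cos^2\vartheta_1,\ \textstyle\sum_il_i\hat x_i\big).
\]
Let $\hat x_*$ be the point with $\varrho=1/2$, $\cos\vartheta_1=\operatorname{sgn}l_1$ and $\vartheta_2=\pi/4$ (with $\vartheta_2=0$ if $d=2$). The first $d$ components of $\Theta_0$ have an invertible Jacobian matrix at $\hat x_*$. They take the same values as at $\hat x_*$ only at the eight points $(\pm(4\pm2^{-3/2}),0,\pm2^{-3/2})$ if $d=3$, and only at the four points $(\pm(4\pm\frac12),0)$ if $d=2$. Among these points, $\sum_il_i\hat x_i$ is largest only at $\hat x_*$. So no other point of $Z$ has the same image as $\hat x_*$ under $\Theta_0$.

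Choose an open ball $U_1\subset Z$ around $\hat x_*$ on which all maps sufficiently $\C^1$-close to $\Theta_0$ are injective. There is $\epsilon_0>0$ with $|\Theta_0-\Theta_0(\hat x_*)|\geq4\epsilon_0$ on $Z\setminus U_1$. Choose a ball $U\subset U_1$ around $\hat x_*$ on which $|\Theta_0-\Theta_0(\hat x_*)|<\epsilon_0$, and on which $\n\cdot E_1$ and $\btau\cdot E_1$ are bounded away from zero. For small $\ell$, property (b) holds, $\Theta_\ell$ is injective on $U_1$, and $\Theta_\ell(U)$ is disjoint from $\Theta_\ell(Z\setminus U_1)$. The points of $K\setminus Z$ are distinguished from those of $U$ by $\varrho$. This proves (a).
\end{proof}

Fix the objects given by Lemma \ref{seed}. Let $a:[0,\infty)\to[0,\infty)$ be a smooth function of the square of its argument, strictly decreasing on $[0,1]$ and on $[2,3]$, such that
\[
a(0)^{r-1}\leq r,\qquad a=1\ \text{ on }[1,2],\qquad a=0\ \text{ on }[3,\infty).
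\]
Our profile is
\begin{equation}\label{profile}
\bphi:=\bpsi+\bphi_0,\qquad\bpsi:=a(\varrho)\e.
\end{equation}
It belongs to $\mathcal{V}$ and is supported in $\omega$. Note that $|\bphi|<1$ on $\{\varrho>2\}$.

\subsection{Saturation}
Let $\M$ be a stable subspace containing the field \eqref{profile}. We shall prove that $\M=\H$. The closure of $\M_*$ is again stable and contains $\bphi$, so we may and do assume that $\M_*$ is dense in $\M$. We write $\M^\perp$ for the orthogonal complement of $\M$ in $\H$.

For $\bu,\bv,\w\in\M_*$, the map $(s,t)\mapsto\cC(\bu+s\bv+t\w)\in\M$ is of class $\C^2$, by dominated convergence. Differentiating at the origin gives
\begin{equation}\label{diff}
\cP(\D N(\bu)\bv)\in\M,\qquad\cP(\D^2N(\bu)[\bv,\w])\in\M.
\end{equation}
For $\bu\in\M\cap\L^\infty$, the operator
\[
\cT_{\bu}\bv:=\cP(\D N(\bu)\bv)
\]
is bounded and self-adjoint on $\H$, and by \eqref{DN},
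\begin{equation}\label{form}
\int_\O|\bu|^{r-1}|\bv|^2\d x\leq(\cT_{\bu}\bv,\bv)\leq r\int_\O|\bu|^{r-1}|\bv|^2\d x.
\end{equation}
By \eqref{diff} and density, $\cT_{\bu}$ preserves $\M$. Hence every bounded Borel function of $\cT_{\bu}$ preserves both $\M$ and $\M^\perp$.

\begin{lemma}\label{vortices}
For every bounded Borel function $G$, the vortex $\one_KG(\varrho)\e$ belongs to $\M$.
\end{lemma}

\begin{proof}
Write $\cT=\cT_{\bphi}$. On the closed subspace of vortices, $\cT$ acts as multiplication by $ra(\varrho)^{r-1}$.

\step{1}{Every $\bv\in\ker(\cT-r)$ vanishes on $\{\varrho>2\}$}
There is $p\in\mathrm{H}^1(\O)$ with
\[
(\D N(\bphi)-r)\bv=\nabla p.
\]
On $S$ we have $\bphi=\e$, and this equation reads $(1-r)(\bv-(\bv\cdot\e)\e)=\nabla p$. So $\e\cdot\nabla p=0$ on $S$. Therefore $p$, and with it the field $\bv-(\bv\cdot\e)\e$, is invariant on $S$ under the rotations $\vartheta_1\mapsto\vartheta_1+t$.

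In $\{\varrho<3\}$, let $\overline\bv$ be the average of the vector field $\bv$ over these rotations, and let $\bv^\flat=\overline\bv-(\overline\bv\cdot\e)\e$. Both $\overline\bv$ and $(\overline\bv\cdot\e)\e$ are divergence-free, the latter because $\overline\bv\cdot\e$ does not depend on $\vartheta_1$. Thus $\bv-\bv^\flat$ is divergence-free in $\{\varrho<3\}$, and it is parallel to $\e$ on $S$. If $\chi$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, it follows that $\chi(\varrho)(\bv-\bv^\flat)\in\H$. Letting $\chi$ increase to $\one_{[0,2)}$, we find that
\[
\wi\bv:=\one_{\{\varrho>2\}}\bv+\one_{\{\varrho<2\}}\bv^\flat\in\H.
\]
On $\{\varrho<2\}$ we have $\D N(\bphi)\bv^\flat=a(\varrho)^{r-1}\bv^\flat$, since $\bv^\flat\cdot\e=0$. This field is rotation invariant, so in its integral against $\bv$ we may replace $\bv$ by $\overline\bv$. Consequently,
\[
0=(\nabla p,\wi\bv)=\int_{\{\varrho>2\}}(\D N(\bphi)-r)\bv\cdot\bv\d x+\int_{\{\varrho<2\}}\big(a(\varrho)^{r-1}-r\big)|\bv^\flat|^2\d x.
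\]
The second integrand is nonpositive. The matrix in the first is negative definite at each point, because $|\bphi|<1$ there. Hence $\bv=\mathbf{0}$ a.e. on $\{\varrho>2\}$.

\step{2}{Extraction of the shell}
By Step 1, $\bphi_0$ is orthogonal to $\ker(\cT-r)$. The projection of the vortex $\bpsi$ onto this eigenspace is $\one_{\{a(\varrho)=1\}}\bpsi=\one_S\e$. The projection preserves $\M$ and $\bphi\in\M$, so $\one_S\e\in\M$.

\step{3}{Separation of the core from the exterior}
By \eqref{form}, the kernel of $\cT_{\one_S\e}$ is
\[
\H_S:=\{\bv\in\H:\bv=\mathbf{0}\text{ a.e. on }S\}.
\]
Hence the orthogonal projection $\Pi$ onto $\H_S$ preserves $\M$. The self-adjoint operator $\cT'=\Pi\cT|_{\H_S}$ on $\H_S$ therefore preserves $\M\cap\H_S$, and so do its bounded Borel functions.

For $\bv\in\H_S$ and $\chi$ as in Step 1, $\one_K\bv=\chi(\varrho)\bv$ belongs to $\H$. So $\H_S=\H_{\mathrm{in}}\oplus\H_{\mathrm{out}}$, where the summands consist of the fields vanishing outside $K$ and outside $\{\varrho>2\}$, respectively. Since $(\cT'\bv,\w)=\int_\O\D N(\bphi)\bv\cdot\w\d x$, each summand is invariant under $\cT'$. By \eqref{form}, $0\leq\cT'\leq r$ on $\H_{\mathrm{out}}$. On vortices supported in the core, $\cT'=\cT$.

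The field $\bphi-\one_S\e$ belongs to $\M\cap\H_S$, and its component in $\H_{\mathrm{in}}$ is $\one_K\bpsi$. If $g$ is a bounded Borel function vanishing on $[0,r]$, we obtain
\[
\one_K\,g\big(ra(\varrho)^{r-1}\big)a(\varrho)\e=g(\cT')(\bphi-\one_S\e)\in\M.
\]
On $(0,1)$ the function $a$ is strictly decreasing and larger than $1$. Hence every bounded Borel function of $\varrho\in(0,1)$ arises as such a coefficient.
\end{proof}

\begin{lemma}\label{local}
Every $\w\in\M^\perp$ vanishes a.e. in the set $U$ of Lemma \ref{seed}.
\end{lemma}

\begin{proof}
Let $\cE$ be the space of bounded measurable fields $\bb$ on $K$, extended by zero, such that $\cP(G(\varrho)\bb)\in\M$ for all bounded Borel functions $G$. It is closed under bounded pointwise limits and under multiplication by bounded Borel functions of $\varrho$. By Lemma \ref{vortices}, $\e\in\cE$. Write $\bb^{\mathrm{t}}=\bb-(\bb\cdot\n)\n$.

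\step{1}{High-frequency interactions}
By the coarea formula and the Riemann-Lebesgue lemma, $\cos(k\varrho)\to0$ and $\cos^2(k\varrho)\to\frac12$ weakly$^*$ in $\mathrm{L}^\infty(K)$ as $k\to\infty$. We claim that, for every bounded field $\bb$ on $K$,
\begin{equation}\label{wkb}
\cP(\cos(k\varrho)\bb)-\cos(k\varrho)\bb^{\mathrm{t}}\to\mathbf{0}\quad\text{in }\L^4(\O).
\end{equation}
The sequence is bounded in $\L^8$, so it is enough to prove convergence in $\L^2$. By density we may then assume that $\bb\in\C_c^\infty(K;\R^d)$. The normal part of $\bb$ has the form $g\nabla\varrho$, and
\[
\cP(\cos(k\varrho)g\nabla\varrho)=-k^{-1}\cP(\sin(k\varrho)\nabla g)\to\mathbf{0}.
\]
For the tangential part, write $(\mathrm{I}-\cP)(\cos(k\varrho)\bb^{\mathrm{t}})=\nabla p_k$, where $p_k$ has mean zero. The sequence $p_k$ is bounded in $\mathrm{H}^1$, hence precompact in $\mathrm{L}^2$. As $\bb^{\mathrm{t}}\cdot\nabla\varrho=0$,
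\[
\|\nabla p_k\|_{\L^2}^2=-\int_Kp_k\cos(k\varrho)\,\nabla\cdot\bb^{\mathrm{t}}\d x\to0.
\]
This proves \eqref{wkb}.

Let $\bb_1,\bb_2\in\cE$ and $\bu\in\M\cap\L^\infty$. The fields $\cP(G(\varrho)\cos(k\varrho)\bb_1)$ and $\cP(\cos(k\varrho)\bb_2)$ belong to $\M_*$. Insert them in the second formula of \eqref{diff}. By \eqref{wkb}, the resulting elements of $\M$ converge weakly to $\frac12\cP(G(\varrho)\D^2N(\bu)[\bb_1^{\mathrm{t}},\bb_2^{\mathrm{t}}])$. Since $\M$ is weakly closed,
\begin{equation}\label{rule}
\D^2N(\bu)[\bb_1^{\mathrm{t}},\bb_2^{\mathrm{t}}]\in\cE\qquad\text{for }\bb_1,\bb_2\in\cE,\ \bu\in\M\cap\L^\infty.
\end{equation}

\step{2}{An algebra of functions}
From \eqref{DN},
\begin{align}
\D^2N(\e)[\bv,\e]&=(r-1)\big\{\bv+(r-1)(\e\cdot\bv)\e\big\},\label{id1}\\
\e\cdot\D^2N(\e)[\bv_1,\bv_2]&=(r-1)\big\{\bv_1\cdot\bv_2+(r-1)(\e\cdot\bv_1)(\e\cdot\bv_2)\big\}.\label{id2}
\end{align}
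By \eqref{id1} and \eqref{rule} with $\bu=\one_K\e$, the map $\bb\mapsto\bb^{\mathrm{t}}+(r-1)(\e\cdot\bb)\e$ preserves $\cE$. It multiplies the components along $\e,\btau,\n$ by the distinct numbers $r,1,0$. Taking polynomials in this map, we get
\begin{equation}\label{components}
\bb\in\cE\quad\Longrightarrow\quad(\bb\cdot\e)\e,\ (\bb\cdot\btau)\btau,\ (\bb\cdot\n)\n\in\cE.
\end{equation}
Let $\cA=\{g\in\mathrm{L}^\infty(K):g\e\in\cE\}$. It contains $1$ and $\varrho$. It is an algebra, by \eqref{rule} and the identity $\D^2N(\e)[g_1\e,g_2\e]=r(r-1)g_1g_2\e$.

The supports of $\bpsi$ and $\bphi_0$ are disjoint and $N(\bpsi)$ is a vortex, so $\cC(\bphi)=N(\bpsi)+\h$. By Lemma \ref{vortices}, the field $\wi\h=\cC(\bphi)-\one_KN(\bpsi)$ belongs to $\M\cap\L^\infty$, and it equals $\h$ on $K$. Apply \eqref{diff} with $\bv=\w=\wi\h$ and $\bu=\one_I(\varrho)\e$, where $I\subset(0,1)$ is a Borel set. Since $\D N$ and $\D^2N$ vanish at the origin, $\M$ contains $\cP(\one_I(\varrho)\D N(\e)\h)$ and $\cP(\one_I(\varrho)\D^2N(\e)[\h,\h])$. Approximation by simple functions gives
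\[
\h+(r-1)(\e\cdot\h)\e\in\cE,\qquad\D^2N(\e)[\h,\h]\in\cE.
\]
By \eqref{components}, the first inclusion yields $\e\cdot\h\in\cA$ and $(\btau\cdot\h)\btau\in\cE$. By \eqref{id2} and \eqref{components}, the second then yields $|\h|^2\in\cA$. In the same way, \eqref{rule} with $\bb_1=\bb_2=(\btau\cdot\h)\btau$ yields $(\btau\cdot\h)^2\in\cA$. Thus $\cA$ contains all components of the bounded map $\Theta$. By the Weierstrass theorem, it contains $g\circ\Theta$ for every continuous $g$.

\step{3}{Localization}
Let $J\subset U$ be compact. The indicator of the compact set $\Theta(J)$ is a bounded pointwise limit of continuous functions, and $\one_{\Theta(J)}\circ\Theta=\one_J$ on $K$ by Lemma \ref{seed}(a). Hence $\one_J\e\in\cE$. By \eqref{rule} with $\bu=\wi\h$, also $\one_J\D^2N(\h)[\e,\e]\in\cE$. By \eqref{DN}, on $U$ the vector $\D^2N(\h)[\e,\e]$ is the sum of a multiple of $\e$ and of $g_0\h$, where
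\[
g_0=(r-1)|\h|^{r-3}\big(1+(r-3)|\h|^{-2}(\e\cdot\h)^2\big)>0.
\]
Using \eqref{components}, we find for $\w\in\M^\perp$ that
\[
\int_J\w\cdot\e\d x=\int_Jg_0(\h\cdot\n)(\w\cdot\n)\d x=\int_Jg_0(\h\cdot\btau)(\w\cdot\btau)\d x=0.
\]
As $J$ is arbitrary, Lemma \ref{seed}(b) gives $\w=\mathbf{0}$ a.e. in $U$.
\end{proof}

\begin{lemma}\label{global}
We have $\M^\perp=\{\mathbf{0}\}$.
\end{lemma}

\begin{proof}
Let $\O_0$ be the largest open subset of $\O$ in which all elements of $\M^\perp$ vanish a.e. It is nonempty by Lemma \ref{local}, and $\cP\g\in\M\cap\L^\infty$ for every $\g\in\C_c^\infty(\O_0;\R^d)$. In Steps 1 and 2, $B=\overline B(c,t)$ is a closed Euclidean ball contained in $\O$ (of radius less than $L/2$ on the torus) whose boundary meets $\O_0$.

\step{1}{Runge approximation}
For large $k$, the set $\Sigma_k=\{x:\big||x-c|-t\big|<1/k\}$ is a connected open subset of $\O$ that meets $\O_0$. Take $\chi\in\C_c^\infty(B(c,t+1/k))$ equal to $1$ near $\overline B(c,t-1/k)$, and put
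\[
\bv_k=k\big(\partial_2(\chi x_2),-\partial_1(\chi x_2),0\big)\in\mathcal{V},\qquad\g_k=\bv_k-k\nabla(\chi x_1).
\]
Then $\g_k$ is supported in $\Sigma_k$ and $\cP\g_k=\bv_k$.

Suppose that $\z\in\L^2(\O)$ vanishes in $\Sigma_k$ and is orthogonal to $\cP\g$ for all $\g\in\C_c^\infty(\Sigma_k\cap\O_0;\R^d)$. Then $\cP\z$ is harmonic in $\Sigma_k$ and zero in $\Sigma_k\cap\O_0$. So it is zero in $\Sigma_k$, and $(\z,\bv_k)=(\cP\z,\g_k)=0$. By the Hahn-Banach theorem, there is $\wi\g_k\in\C_c^\infty(\Sigma_k\cap\O_0;\R^d)$ such that $\bu_k=\cP\wi\g_k\in\M\cap\L^\infty$ satisfies
\[
\|\bu_k-\bv_k\|_{\L^2(\O\setminus\Sigma_k)}\leq1/k.
\]
The difference $\bu_k-\bv_k$ is harmonic outside $\overline\Sigma_k$, so it tends to zero locally uniformly in $\O\setminus\partial B$. Hence $|\bu_k|\to\infty$ locally uniformly in the interior of $B$, and $\bu_k\to\mathbf{0}$ locally uniformly in $\O\setminus B$.

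\step{2}{If $\w\in\M^\perp$, then $\one_B\w\in\H$}
Let $\w_k=(\mathrm{I}+\cT_{\bu_k})^{-1}\w\in\M^\perp$. By \eqref{form},
\[
\|\w_k\|_\H^2+\int_\O|\bu_k|^{r-1}|\w_k|^2\d x\leq(\w,\w_k)\leq\|\w\|_\H^2.
\]
A subsequence therefore converges weakly to some $\wi\w\in\M^\perp$ that vanishes a.e. in $B$. If $\bv\in\mathcal{V}$ is supported in $\O\setminus B$, then
\[
(\w-\w_k,\bv)=\int_\O\D N(\bu_k)\w_k\cdot\bv\d x\to0.
\]
Thus $\w-\wi\w$ is curl-free in $\O\setminus B$. It is also divergence-free, hence harmonic there. The set $\O\setminus B$ is connected, and $\w-\wi\w$ vanishes in its nonempty open subset $\O_0\setminus B$. So $\w-\wi\w$ vanishes in $\O\setminus B$, which means that $\one_B\w=\w-\wi\w\in\H$.

\step{3}{Enlarging $\O_0$}
Suppose that $\O_0\neq\O$. As $\O$ is connected, it contains a boundary point $x'$ of $\O_0$. Take $x''\in\O_0$ close to $x'$. In the hyperplane bisecting the segment $[x',x'']$, choose affinely independent points $c_1,\dots,c_d$ with $t_i:=|x'-c_i|\leq|x'-x''|$. The vectors $x'-c_i$ are then linearly independent.

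For $t$ close to $t_i$, the sphere $\partial B(c_i,t)$ meets $\O_0$ near $x''$, so Step 2 applies to $\overline B(c_i,t)$. Let $\chi$ be smooth and zero for large arguments, with $\chi'$ supported near $t_i$ and $\chi'(t_i)\neq0$. For $\w\in\M^\perp$,
\[
\chi(|\cdot-c_i|)\w=-\int\chi'(t)\one_{B(c_i,t)}\w\d t\in\H.
\]
Taking the divergence gives $(x-c_i)\cdot\w(x)=0$ a.e. in a neighbourhood of $x'$ that does not depend on $\w$. This holds for $i=1,\dots,d$, so all elements of $\M^\perp$ vanish in a common neighbourhood of $x'$. Then $x'\in\O_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{control}]
By Lemma \ref{global}, the field \eqref{profile} is saturating. This is (i).

For (ii), let $\mathcal{R}$ be the closure in $\H$ of $\{\cS(\f+u\bphi):u\in\C_c^\infty(0,T)\}$. Consider the closed subspaces $\M\ni\bphi$ of $\H$ such that $\cS(\f+\g)\in\mathcal{R}$ for all $\g\in\mathrm{L}^2(0,T;\M)$. By the continuity of $\cS$, this family contains $\R\bphi$. It also contains the closure of the union of any chain in it, since a control with values in that closure is a limit of step functions, each with values in one member of the chain. By Zorn's lemma there is a maximal element $\M$.

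If $\bxi\in\M_*$, then $\M+\R\,\cC(\bxi)$ belongs to the family, by Lemma \ref{extension} and the continuity of $\cS$. So $\M$ is stable, and therefore $\M=\H$. By density, $\cS(\g)\in\mathcal{R}$ for every $\g\in\sX'$. Finally, let $\y$ be the solution with force $\f$, and let $\bv\in\mathcal{V}$. The path $(1-t/T)\y(t)+(t/T)\bv$ lies in $\sW$ and joins $\y_0$ to $\bv$, so it is the solution for some force in $\sX'$. Hence $\mathcal{V}\subset\mathcal{R}$, and $\mathcal{R}=\H$.
\end{proof}

\section{Stochastic Convective Brinkman-Forchheimer Extended Darcy Equations}\label{sec4}
Let $\W$ be a cylindrical Wiener process on $\H$, defined on a stochastic basis $(\Omega,\mathscr{F},\{\mathscr{F}_t\}_{t\geq0},\P)$ that satisfies the usual conditions. Let $\Q$ be a nonnegative self-adjoint operator on $\H$ with $\Tr\Q<\infty$, and let $\f\in\mathrm{L}^2_{\mathrm{loc}}([0,\infty);\V')$ be deterministic. We consider
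\begin{equation}\label{spde}
\mathrm{d}\X+\{\mu\A\X+\cG(\X)\}\d t=\f\d t+\sqrt\Q\d\W,\qquad\X(0)=\x\in\H.
\end{equation}

\begin{definition}
A \emph{strong solution} of \eqref{spde} is an adapted process whose paths lie in $\C([0,T];\H)\cap\sX$ for every $T>0$ and satisfy the integrated form of \eqref{spde} in $\V'+\wi\L^{\frac{r+1}r}$, almost surely.
\end{definition}

For processes with this regularity, whose drift has paths in $\sX'$, the usual It\^o formula for $\|\cdot\|_\H^2$ holds \cite{GySi}. The next result is essentially that of \cite{Mo1}; we give a short derivation in our setting.

\begin{proposition}\label{existence}
Assume \eqref{hyp}. For each $\x\in\H$, problem \eqref{spde} has a pathwise unique strong solution $\X(\cdot,\x)$. If $\x_j\to\x$ in $\H$, then $\X(t,\x_j)\to\X(t,\x)$ in $\H$ almost surely. The same holds for any initial time, and the solutions form a Markov family.
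\end{proposition}

\begin{proof}
The noise cancels in the difference of two solutions. So \eqref{stab} applies pathwise, and gives uniqueness and continuity in $\x$.

Let $\iota=0$. Choose finite rank operators $\mathrm{B}_k$ with range in $\mathcal{V}$ that converge to $\sqrt\Q$ in the Hilbert-Schmidt norm. The equation with noise $\mathrm{B}_k\W$ has the solution $\X_k=\bv+\z$, where $\z=\mathrm{B}_k\W$ and $\bv$ solves \eqref{shift} with $\g=\f-\mu\A\z$. It\^o's formula, \eqref{mono}, and the Burkholder-Davis-Gundy and Gronwall inequalities give
\[
\E\Big[\sup_{[0,T]}\|\X_k-\X_j\|_\H^2+\int_0^T\big(\|\X_k-\X_j\|_\V^2+\|\X_k-\X_j\|_{\wi\L^{r+1}}^{r+1}\big)\d t\Big]\leq C\|\mathrm{B}_k-\mathrm{B}_j\|_{\mathrm{HS}}^2.
\]
The limit is a solution, because $\cG:\sL\to\sX'$ is continuous.

Let $\iota=1$. The process $\Y(t)=\int_0^te^{-\mu(t-s)\A}\sqrt\Q\d\W(s)$ has paths in $\C([0,T];\H)\cap\mathrm{L}^2(0,T;\V)$. This space is contained in $\sL$, since $d=2$ and $r=3$. The solution is $\X=\bv+\Y$, where $\bv$ solves \eqref{shift} with $\z=\Y$ and $\g=\f$.

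In both cases the solution is a measurable, non-anticipating function of the initial state and of the increments of $\W$. The Markov property then follows from uniqueness, as in \cite[Chapter 9]{DZ}.
\end{proof}

The superlinear drag gives a bound that does not involve the initial state.

\begin{proposition}\label{universal}
Assume \eqref{hyp}. For $0<T_0<T$,
\[
\sup_{\x\in\H}\int_{T_0}^T\E\|\X(t,\x)\|_\V^2\d t<\infty.
\]
\end{proposition}

\begin{proof}
Use It\^o's formula and \eqref{mono} with $\y=\mathbf{0}$. A stopping argument shows that $\E\int_0^T(\|\X\|_\V^2+\|\X\|_{\wi\L^{r+1}}^{r+1})\d t<\infty$. Hence $M(t)=\E\|\X(t,\x)\|_\H^2$ is absolutely continuous. By the inequalities of Young, H\"older and Jensen,
\begin{equation}\label{ode}
M'+c\,\E\|\X\|_\V^2+cM^{\frac{r+1}2}\leq k',\qquad k(t):=C\int_0^t\big(1+\Tr\Q+\|\f\|_{\V'}^2\big)\d s,
\end{equation}
where $c,C>0$ do not depend on $\x$. In particular, $(M-k)'\leq-c(M-k)_+^{(r+1)/2}$. It follows that $M(t)\leq k(t)+C't^{-2/(r-1)}$, with $C'$ independent of $\x$. Integrating \eqref{ode} over $(T_0,T)$ completes the proof.
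\end{proof}

\section{Irreducibility}\label{sec5}
Write $\mathrm{P}_t(\x,\sU)=\P\{\X(t,\x)\in\sU\}$. When $\f$ does not depend on time, these kernels form the transition semigroup of \eqref{spde}. \emph{Irreducibility} means that $\mathrm{P}_t(\x,\sU)>0$ for all $t>0$, all $\x\in\H$ and all nonempty open sets $\sU\subset\H$. Our main result is the following.

\begin{theorem}\label{main}
Assume \eqref{hyp}, and let $\f\in\mathrm{L}^2_{\mathrm{loc}}([0,\infty);\V')$ and $\Tr\Q<\infty$. Suppose that some saturating field $\bphi$ is orthogonal to $\ker\Q$. Then
\begin{equation}\label{uniform}
\inf_{\x\in\H}\mathrm{P}_T(\x,\sU)>0\qquad\text{for all }T>0\text{ and all nonempty open }\sU\subset\H.
\end{equation}
In particular, \eqref{uniform} holds in the following two cases:
\begin{enumerate}
\item[(i)] the noise is $\bphi(x)\d w(t)$, where $w$ is one real Brownian motion and $\bphi$ is the smooth field of Theorem \ref{control}(i), supported in a prescribed nonempty open set $\omega\subset\O$;
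\item[(ii)] $\Q$ is any injective trace class covariance.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\sU$ is the open ball in $\H$ with centre $\x_1$ and radius $2\eps$. With $\kappa$ as in \eqref{mono}, choose $T_0\in(0,T)$ such that
\begin{equation}\label{short}
(T-T_0)e^{2\kappa T}\Tr\Q<\eps^2.
\end{equation}
For $t\in[T_0,T)$, let $\X(\cdot\,;t,\x)$ be the solution starting from $\x$ at time $t$, and put $\pi_t(\x)=\P\{\X(T;t,\x)\in\sU\}$. In Steps 1 and 2 we fix $t$ and $\x$, and prove that $\pi_t(\x)>0$.

\step{1}{A shift of the noise}
Theorem \ref{control}(ii), applied on $[t,T]$, gives $u\in\C_c^\infty(t,T)$ such that the force $\f+u\bphi$ steers $\x$ to a distance less than $\eps$ from $\x_1$. Since $\bphi\perp\ker\Q$, the field $\bphi$ lies in the closure of the range of $\sqrt\Q$. By Proposition \ref{wellposed}, there is $\bxi\in\H$ such that the solution $\y$ with $\y(t)=\x$ and force $\g=\f+u\sqrt\Q\bxi$ still satisfies $\|\y(T)-\x_1\|_\H<\eps$.

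Let $\wi\X$ solve the stochastic equation on $[t,T]$, with $\wi\X(t)=\x$ and with $\g$ in place of $\f$. This amounts to replacing $\W$ by $\W+\bxi\int_t^{\cdot}u(s)\d s$. By the Cameron-Martin theorem and pathwise uniqueness, $\wi\X(T)$ and $\X(T;t,\x)$ have equivalent laws. It is therefore enough to show that
\begin{equation}\label{goal}
\P\{\|\wi\X(T)-\y(T)\|_\H<\eps\}>0.
\end{equation}

\step{2}{Comparison with the controlled solution}
If $\iota=0$, It\^o's formula and \eqref{mono} give
\[
\E\|\wi\X(s)-\y(s)\|_\H^2\leq(s-t)\Tr\Q+2\kappa\int_t^s\E\|\wi\X(s')-\y(s')\|_\H^2\d s',\qquad s\in[t,T].
\]
The control does not appear in this estimate. By Gronwall's inequality and \eqref{short}, $\E\|\wi\X(T)-\y(T)\|_\H^2<\eps^2$, which implies \eqref{goal}.

If $\iota=1$, then $\wi\X=\bv+\Y$, where $\Y$ is the stochastic convolution started at time $t$, and $\bv$ solves \eqref{shift} on $[t,T]$ with $\z=\Y$ and force $\g$. By Proposition \ref{wellposed}, the event in \eqref{goal} occurs whenever $\Y$ is small enough in the separable Banach space $\C([t,T];\H)\cap\mathrm{L}^4(t,T;\wi\L^4)$. The law of $\Y$ is a centred Gaussian measure on this space, so every ball centred at the origin has positive measure. Again \eqref{goal} holds.

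\step{3}{Uniformity in the initial state}
By Proposition \ref{existence} and Fatou's lemma, $\pi_t$ is lower semicontinuous on $\H$. Being positive, it has a positive minimum on each set $\mathscr{K}_R=\{\x:\|\x\|_\V\leq R\}$, as these sets are compact in $\H$.

Suppose that $\mathrm{P}_T(\x_j,\sU)\to0$ for some sequence $\x_j\in\H$. By Proposition \ref{universal} and Fatou's lemma, there are $t\in(T_0,T)$ and a subsequence along which $\E\|\X(t,\x_j)\|_\V^2$ is bounded. For large $R$ we then have $\P\{\X(t,\x_j)\in\mathscr{K}_R\}\geq\frac12$ along this subsequence. The Markov property gives
\[
\mathrm{P}_T(\x_j,\sU)=\E\,\pi_t(\X(t,\x_j))\geq\tfrac12\min_{\mathscr{K}_R}\pi_t>0,
\]
a contradiction. This proves \eqref{uniform}.

Case (i) corresponds to $\Q=(\cdot,\bphi)\bphi$. In case (ii), the field of Theorem \ref{control}(i) is orthogonal to $\ker\Q=\{\mathbf{0}\}$.
\end{proof}

\begin{remark}
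The rank of the noise cannot be lowered, since for $\Q=0$ the law of $\X(T,\x)$ is a Dirac mass. The profile cannot be arbitrary either. If $\O=\mathbb{T}^d$, $\f=\mathbf{0}$ and the profile is odd in $x$, then by uniqueness the solution starting from $\mathbf{0}$ stays in the proper closed subspace of odd fields.
\end{remark}

\subsection{Accessibility}
Let $\f\in\V'$ be independent of time. For $\lambda>0$, define the resolvent kernel $\mathrm{R}_\lambda(\x,\sU)=\lambda\int_0^\infty e^{-\lambda t}\mathrm{P}_t(\x,\sU)\d t$. A point of $\H$ is \emph{accessible} if $\mathrm{R}_\lambda(\x,\sU)>0$ for each of its open neighbourhoods $\sU$ and each $\x\in\H$.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, let $\f$ be independent of time. Let $\sU\subset\H$ be nonempty and open, let $T>0$, and let $p_0>0$ be the infimum in \eqref{uniform}. Then, for all $\x\in\H$, $\lambda>0$ and $k\geq1$,
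\[
\mathrm{R}_\lambda(\x,\sU)\geq p_0e^{-\lambda T},\qquad\P\{\X(jT,\x)\notin\sU\text{ for }j=1,\dots,k\}\leq(1-p_0)^k,
\]
and $\nu(\sU)\geq p_0$ for every invariant probability measure $\nu$. In particular, every point of $\H$ is accessible and every invariant probability measure has full support.
\end{corollary}

\begin{proof}
The Chapman-Kolmogorov relation gives $\mathrm{P}_t(\x,\sU)\geq p_0$ for all $t\geq T$, and the first bound follows. The second follows from the Markov property at the times $jT$. Finally, $\nu(\sU)=\int_\H\mathrm{P}_T(\x,\sU)\,\nu(\mathrm{d}\x)\geq p_0$.
\end{proof}

\end{document}
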